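# WEAK STABILITY AND RELAXATION GAPS IN STATE-CONSTRAINED OPTIMAL CONTROL OF SEMILINEAR ELLIPTIC EQUATIONS AND VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether weak stability on the right, the hypothesis of the weak Pontryagin principle of Bonnans and Casas, can actually fail. Equivalently, we ask whether relaxation can lower the optimal cost. The control set is compact and the data are continuous in the control. For monotone semilinear equations with a one-sided state constraint we prove that it never fails, without convexity or constraint qualification, and we characterize the variational inequalities for which this remains true. For semilinear equations with nondegenerate two-sided constraints it never fails in dimension one. In every higher dimension it can fail, with $C^\infty$ data, a localized control and a Slater point. For variational inequalities it can fail on any prescribed countable set of levels in an interval.

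**Key words.** state constraints, weak stability, relaxation gap, semilinear elliptic equations, variational inequalities, harmonic approximation

**AMS subject classifications.** 49J45, 49K20, 49K40, 35J61, 49J40

**1. Introduction.** Bonnans and Casas [7] derived a Pontryagin principle for elliptic control problems with a state constraint $g(x,y(x))\le\delta$, assuming that the optimal cost is right continuous in $\delta$. They called this property weak stability on the right. They noted that, by monotonicity, it holds outside a countable set of levels, and they quoted a sufficient condition based on convexity.

The nonqualified principle can be obtained without this assumption; see Yong [18] and Casas and Yong [10]. The assumption has other uses, however. It makes penalization converge to the right value [7, Proposition 5.1]. Casas [9] and Arada and Raymond [2] showed that it is equivalent to the absence of a gap between the problem and its relaxation. It is therefore also what one needs when integer controls are obtained from relaxed ones, as in Hante and Sager [15], and the state constraint has to hold exactly. These results do not tell whether the exceptional set is ever nonempty for reasonable data, and this is the question studied here.

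For ordinary differential equations gaps do occur, even for smooth controllable systems (Augier, Korda and Rios-Zertuche [5]). They are excluded by normality or inward pointing conditions; see Palladino and Vinter [16], Frankowska and Rampazzo [12], and [6]. The closest unconditional results that we know concern linear problems in one variable. Amar and Cellina [1] and Cerf and Mariconda [11] replace a relaxed trajectory by a bang-bang one lying on a prescribed side of it.

We prove that, for monotone semilinear equations in any dimension, every relaxed state is a limit from below of ordinary states with asymptotically no larger cost. Hence one-sided constraints never produce a gap. For variational inequalities this holds exactly when the maximal monotone graph is single-valued below the upper end of its domain.

Two-sided constraints behave differently. If $\partial g/\partial y\ne0$ on $\{g=\delta\}$, a semilinear problem has no gap in dimension one. In dimension $n\ge2$ it has none if a relaxed solution has a mild regularity property and the nonlinearity has a locally bounded derivative. This regularity cannot be dropped. For the Poisson equation with a localized control, every measurable control becomes, after a change on a set of small measure, the only one compatible with a pair of $C^\infty$ state bounds. From this we obtain a smooth semilinear problem with both a Slater point and a gap.

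Two of our tools adapt known ideas. The obstacle problem in Lemma 4.3 is a form of partial balayage; see Gustafsson and Sakai [14]. The induction in Proposition 6.1 is the harmonic counterpart of the construction of uniquely extremal Beltrami coefficients of nonconstant modulus by Božin, Lakic, Marković and Mateljević [8].

Section 2 introduces the problem and its relaxation, and Section 3 states the main theorems. Section 4 contains the technical results. The stability theorems are proved in Section 5 and the counterexamples are built in Section 6. Section 7 treats the variational inequalities for which stability fails.

**2. Setting of the problem.** Let $\Omega\subset\mathbb R^n$, $n\ge1$, be a bounded connected open set with Lipschitz boundary $\Gamma$, and let $m$ be the Lebesgue measure. The operator $Ay=-\sum_{i,j}\partial_{x_j}(a_{ij}\partial_{x_i}y)$ is uniformly elliptic, with Lipschitz coefficients. Let $K\subset\mathbb R^l$ be nonempty and compact, and let $\beta$ be a maximal monotone graph in $\mathbb R\times\mathbb R$ with $0\in\operatorname{dom}\beta$. The state system is
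$$Ay+\beta(y)\ni f(x,y,u(x))\ \text{ in }\Omega,\qquad y=0\ \text{ on }\Gamma. \tag{2.1}$$
Semilinear equations correspond to $\beta=0$.

The functions $f,L:\Omega\times\mathbb R\times K\to\mathbb R$ are measurable in $x$, continuous in $(y,u)$ and of class $C^1$ in $y$. They satisfy
$$|f(x,0,u)|+|f_y(x,y,u)|\le M_1(x)+\eta(|y|),\qquad f_y\le0,$$
$$|L(x,0,u)|+|L_y(x,y,u)|\le M_2(x)+\eta(|y|), \tag{2.2}$$
where $\eta$ is nondecreasing, $M_2\in L^1(\Omega)$, and $M_1\in L^s(\Omega)$ with $s>n/2$, $s\ge2$. Finally $g\in C(\overline\Omega\times\mathbb R)$. Relative to [7] we have added the connectedness of $\Omega$, the closedness of $K$ and the continuity in $u$. Without closedness, stability fails trivially: consider $-\Delta y=u\in(0,1]$ with $y\le0$.

Let $\mathcal K$ be the set of measurable maps $u:\Omega\to K$. Let $\mathcal R$ be the set of relaxed controls, that is, of weakly measurable families $\nu=(\nu_x)_{x\in\Omega}$ of probability measures on $K$. It carries the weak\* topology of the dual of $L^1(\Omega;C(K))$. Ordinary controls are identified with families of Dirac masses. The space $\mathcal R$ is compact and metrizable, and $\mathcal K$ is dense in it [17, Chapter IV]. We write
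$$f_\nu(x,y)=\int_Kf(x,y,u)\,d\nu_x(u),$$
and define $L_\nu$ likewise.

A *state* of $\nu$ is a function $y\in H_0^1(\Omega)\cap C(\overline\Omega)$ such that $\xi=f_\nu(\cdot,y)-Ay$ belongs to $L^2(\Omega)$ and $\xi\in\beta(y)$ a.e. By [7, Theorem 7.1] and its proof, every $u\in\mathcal K$ has a state, and
$$\|y\|_{H_0^1(\Omega)}+\|y\|_{C^{0,\alpha}(\overline\Omega)}+\|\xi\|_{L^2(\Omega)}\le C_1, \tag{2.3}$$
with $C_1$ and $\alpha\in(0,1)$ independent of $u$. We will also use the following consequence of interior $H^2$ regularity [13, Theorem 8.8 and Lemma 7.7]:
$$w\in H^1(\Omega),\ Aw\in L^2(\Omega)\quad\Longrightarrow\quad Aw=0\ \text{ a.e. on each set }\{w=c\}. \tag{2.4}$$

LEMMA 2.1. *Let $y$ and $z$ be states of $\nu$ and $\lambda$. If $f_\lambda(x,y(x))\le f_\nu(x,y(x))$ a.e. on $\{z>y\}$, then $z\le y$.*

*Proof.* The monotonicity of $\beta$ and $f_\lambda$ gives $A(z-y)\le0$ a.e. on $\{z>y\}$. Now test with $(z-y)^+$. □

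LEMMA 2.2. *Every $\nu\in\mathcal R$ has a unique state $y_\nu$, which satisfies (2.3). The maps $\nu\mapsto y_\nu\in C(\overline\Omega)$ and $\nu\mapsto J(\nu)=\int_\Omega L_\nu(x,y_\nu(x))\,dx$ are continuous.*

*Proof.* Let $\nu_k\to\nu$, and let $y_k$ be states of $\nu_k$ satisfying (2.3). Along a subsequence, $y_k\to y$ uniformly and weakly in $H_0^1(\Omega)$, and $\xi_k\to\xi$ weakly in $L^2(\Omega)$. By (2.2), $f_{\nu_k}(\cdot,y_k)-f_{\nu_k}(\cdot,y)\to0$ in $L^2(\Omega)$. Moreover $f_{\nu_k}(\cdot,y)\to f_\nu(\cdot,y)$ weakly, and $\xi\in\beta(y)$ by maximal monotonicity. So $y$ is a state of $\nu$, and the costs converge in the same way. Taking $\nu_k\in\mathcal K$ gives existence. Uniqueness follows from Lemma 2.1, and continuity follows from the argument just given. □

The control problem is
$$(P_\delta)\qquad\min\{J(u):\ u\in\mathcal K,\ \ g(x,y_u(x))\le\delta\ \ \forall x\in\Omega\}.$$
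The relaxed problem $(RP_\delta)$ is obtained by replacing $\mathcal K$ with $\mathcal R$. An infeasible problem has the value $+\infty$. A *Slater point* is a control $u\in\mathcal K$ with $g(x,y_u(x))<\delta$ on $\overline\Omega$.

**3. Weak stability and its failure.** We start with the definition from [7] and its known link with relaxation [2], [9].

DEFINITION 3.1. *Problem $(P_\delta)$ is weakly stable on the right if $\inf(P_{\delta'})\to\inf(P_\delta)$ as $\delta'\searrow\delta$.*

PROPOSITION 3.2. *We have $\lim_{\delta'\searrow\delta}\inf(P_{\delta'})=\inf(RP_\delta)$.*

*Proof.* If $\nu$ is feasible for $(RP_\delta)$ and $u_k\to\nu$, then $u_k$ is eventually feasible for each $(P_{\delta'})$ with $\delta'>\delta$. This gives one inequality. For the other, take a cluster point in $\mathcal R$ of nearly optimal controls of $(P_{\delta_k})$, with $\delta_k\searrow\delta$. □

For one-sided constraints we need the following condition.

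**(B)** *$\beta(t)$ is a single point for every $t\in\operatorname{dom}\beta$ with $t<\sup\operatorname{dom}\beta$.*

It holds for $\beta=0$, for every continuous nondecreasing function, and for an upper obstacle.

THEOREM 3.3 (One-sided constraints). *Assume (B). For every $\nu\in\mathcal R$ and $\epsilon>0$ there is $u\in\mathcal K$ with*
$$y_\nu-\epsilon\le y_u\le y_\nu\ \text{ in }\overline\Omega,\qquad J(u)\le J(\nu)+\epsilon.$$
*Consequently, if $g$ is nondecreasing in $y$, then $(P_\delta)$ is weakly stable on the right for every $\delta\in\mathbb R$.*

Replacing $y$ by $-y$ gives the result for nonincreasing $g$, with (B) reflected. Theorem 7.1 shows that (B) is necessary.

For general constraints we measure how much a relaxed control mixes different right-hand sides:
$$V_\nu(x)=\int_K\int_K|f(x,y_\nu(x),u)-f(x,y_\nu(x),u')|\,d\nu_x(u)\,d\nu_x(u').$$
We call $\nu$ *regular* if there is an open set $U\subset\Omega$ such that $V_\nu=0$ a.e. outside $U$ and $V_\nu$ has a positive essential infimum on each compact subset of $U$. This holds if $V_\nu$ is continuous at almost every point.

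For example, let $K=\{-1,1\}$ and $f=f_0(x,y)+\theta(x)u$ with $\theta$ continuous. Then $\nu$ is determined by its mean $\bar u:\Omega\to[-1,1]$, and $V_\nu=|\theta|(1-\bar u^2)$. So $\nu$ is regular whenever $\bar u$ is continuous at almost every point.

THEOREM 3.4 (General constraints). *Let $\beta=0$. Assume that $g_y$ exists, is continuous, and does not vanish on $\{g=\delta\}$. Let $\nu$ be feasible for $(RP_\delta)$, and suppose that either*

(a) *$n=1$, or*

(b) *$M_1\in L^\infty(\Omega)$ and $\nu$ is regular.*

*Then for every $\epsilon>0$ there is a control $u$, feasible for $(P_\delta)$, with $\|y_u-y_\nu\|_\infty\le\epsilon$ and $J(u)\le J(\nu)+\epsilon$. In particular, $(P_\delta)$ is weakly stable on the right if $n=1$, or if $M_1\in L^\infty(\Omega)$ and $(RP_\delta)$ has a regular solution.*

Some condition on $g$ is needed, as is seen from $-y''=u\in\{-1,1\}$ with $y^2\le0$. The next two theorems show that regularity cannot be omitted when $n\ge2$.

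THEOREM 3.5 (Constraints that determine the control). *Let $n\ge2$, and let $B$ be an open ball with $\overline B\subset\Omega$. Let $0\le\theta\in C_c^\infty(B)$ and $D=\{\theta>0\}$. Consider the equation $-\Delta y=\theta u$ in $\Omega$, $y=0$ on $\Gamma$. For every measurable $u_0:D\to[-1,1]$ and every $\epsilon>0$, there are a measurable $\bar u:D\to[-1,1]$, a function $y_d\in C_c^\infty(\Omega)$ and $r>0$ such that:*

(i) *$m(\{\bar u\ne u_0\})<\epsilon$;*

(ii) *a measurable $u:\Omega\to[-1,1]$ satisfies $|y_u-y_d|\le r$ in $\Omega$ if and only if $u=\bar u$ a.e. in $D$.*

Thus the controls that smooth state bounds can single out are dense for Ekeland's distance.

To obtain a gap, take $u_0=0$, $\epsilon<m(D)$, $K=[-1,1]$, $L=1-u^2$, $g=(y-y_d)^2$ and $\delta=r^2$. Then $(P_\delta)$ has a solution. Since $\bar u$ is a weak\* limit of controls with values $\pm1$,
$$\inf(P_\delta)>m(D)-\epsilon,\qquad\inf(P_{\delta'})=0\quad\forall\delta'>\delta.$$
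This example has no Slater point, but having one is no remedy.

THEOREM 3.6 (A gap under Slater's condition). *Let $n\ge2$, and let $\Omega$ be the ball of radius $3$ centered at the origin. There are $\theta,\rho,y_Q,y_d\in C_c^\infty(\Omega)$ with $\theta,\rho\ge0$, a function $b\in C^\infty(\overline\Omega\times\mathbb R)$ with $b_y\ge0$, and $\delta>0$, such that the problem*
$$\min\int_\Omega\rho\,(y-y_Q)^2dx,\qquad-\Delta y+b(x,y)=\theta u,\quad y|_\Gamma=0,\quad u(x)\in\{-1,1\},\quad(y-y_d)^2\le\delta$$
*has a Slater point and satisfies $\inf(P_\delta)>0$, while $\inf(P_{\delta'})=0$ for every $\delta'>\delta$.*

**4. Modifications of a relaxed control.** Let $\omega(\nu)$ be the set of points $x$ at which $\nu_x$ is not a Dirac mass. It contains $\{V_\nu>0\}$. We shall shrink $\omega(\nu)$ step by step, without ever violating the constraint.

LEMMA 4.1. *Let $\mathcal C\subset\mathcal R$. Suppose that for every $\nu\in\mathcal C$ and $\epsilon>0$ there is $\nu'\in\mathcal C$, equal to $\nu$ outside $\omega(\nu)$, with*
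$$m(\omega(\nu'))\le\tfrac78\,m(\omega(\nu)),\qquad\|y_{\nu'}-y_\nu\|_\infty\le\epsilon,\qquad J(\nu')\le J(\nu)+\epsilon. \tag{4.1}$$
*Then for every $\nu\in\mathcal C$ and $\epsilon>0$ there is $u\in\mathcal K$, in the closure of $\mathcal C$, with $\|y_u-y_\nu\|_\infty\le\epsilon$ and $J(u)\le J(\nu)+\epsilon$.*

*Proof.* Starting from $\nu_0=\nu$, apply the hypothesis with $2^{-j}\epsilon$ to obtain $\nu_j$ from $\nu_{j-1}$. The sets $\omega(\nu_j)$ decrease to a null set, and $\nu_i=\nu_j$ outside $\omega(\nu_j)$ for $i\ge j$. Hence $\nu_j$ converges to an ordinary control, and Lemma 2.2 applies. □

LEMMA 4.2. *Any $\nu\in\mathcal R$ can be modified on $\omega(\nu)\cap\{V_\nu=0\}$ so that $\omega(\nu)=\{V_\nu>0\}$, without changing $y_\nu$ or $V_\nu$ and without increasing $J$.*

*Proof.* Put $y=y_\nu$. Where $V_\nu(x)=0$, the function $f(x,y(x),\cdot)$ is constant on the support of $\nu_x$. Thus the closed set
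$$\{u\in K:\ f(x,y(x),u)=f_\nu(x,y(x)),\ \ L(x,y(x),u)\le L_\nu(x,y(x))\}$$
is nonempty. It has a measurable selection by Filippov's theorem [4, Section 8.2]. Replace $\nu_x$ by the Dirac mass at the selected point. □

Where $V_\nu>0$ we use two operations. The first is *tilting*. With $y=y_\nu$, put
$$q(x,u)=\int_K\operatorname{sign}\big(f(x,y(x),u)-f(x,y(x),u')\big)\,d\nu_x(u').$$
Then $|q|\le1$. By antisymmetry, $\int q\,d\nu_x=0$ and $\int qf\,d\nu_x=\frac12V_\nu(x)$. For a measurable function $\sigma:\Omega\to[-\frac12,\frac12]$, the formula $\nu[\sigma]_x=(1+\sigma(x)q(x,\cdot))\nu_x$ therefore defines a relaxed control, and
$$f_{\nu[\sigma]}(x,y(x))=f_\nu(x,y(x))+\tfrac12\sigma(x)V_\nu(x). \tag{4.2}$$
We have $\nu[\sigma]_x\ge\frac12\nu_x$, and the total variation of $\nu[\sigma]_x-\nu_x$ is at most $|\sigma(x)|$.

The second operation is *chattering* a control $\lambda\in\mathcal R$ on a measurable set $E$. Choose $u_k\in\mathcal K$ with $u_k\to\lambda$. Let $\lambda_k$ equal $u_k$ on $E$ and $\lambda$ elsewhere. Then $\lambda_k\to\lambda$.

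The next lemma combines the two operations so that the state moves in a prescribed direction, and only inside a given ball.

LEMMA 4.3. *Let $\beta=0$, $\nu\in\mathcal R$ and $y=y_\nu$. Let $O$ be an open ball with $\overline O\subset\Omega$, and let $E\subset O\cap\{V_\nu>0\}$ be compact with $m(E)>0$. For some $\tau>0$, put $S=(O\setminus E)\cap\{V_\nu\ge\tau\}$. Suppose that either*

(a) *$n=1$ and $S$ has positive measure both to the left and to the right of $E$, or*

(b) *$S=O\setminus E$ up to a null set.*

*Given $\epsilon>0$ and $\varsigma\in\{-1,1\}$, there are a compact set $E'\subset E$ with $m(E')\ge\frac12m(E)$ and a control $\nu'\in\mathcal R$ such that:*

(i) *$\nu'$ is ordinary on $E'$, $\nu'_x\ge\frac12\nu_x$ outside $E'$, and $\nu'=\nu$ outside $E\cup S$;*

(ii) *$y_{\nu'}=y$ outside $O$, $\;0\le\varsigma(y-y_{\nu'})\le\epsilon$, and $J(\nu')\le J(\nu)+\epsilon$.*

*Proof.* Replacing $f$ and $L$ by $-f(x,-y,u)$ and $L(x,-y,u)$ if necessary, we may take $\varsigma=1$.

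*Step 1: barriers.* We use nonnegative functions $\varphi\in H^1(\Omega)\cap C(\overline\Omega)$ satisfying
$$\min_E\varphi>0,\qquad A\varphi\in L^\infty(\Omega),\qquad A\varphi\ge-1_S\ \text{ a.e. in }\Omega\setminus E.$$
In case (b), take a small multiple of a nonnegative function in $C_c^\infty(O)$ that is positive on $E$.

In case (a), let $S_1$ be the part of $S$ to the left of $E$. Take the solution of $(a_{11}\varphi')'=1_{S_1}$ that vanishes to the left of $O$. Take also the analogous function that vanishes to the right of $O$.

In both cases, at every point outside $O$ one of the barriers vanishes.

*Step 2: an obstacle problem.* Let $\beta_0$ be the subdifferential of the indicator function of $(-\infty,0]$. For $\lambda\in\mathcal R$, let $v_\lambda\le0$ solve
$$Av+\beta_0(v)\ni f_\lambda(x,y+v)-f_\nu(x,y)\ \text{ in }\Omega,\qquad v=0\ \text{ on }\Gamma. \tag{4.3}$$
This is a system of the form (2.1), with data satisfying (2.2). So $v_\lambda$ depends continuously on $\lambda$.

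Fix $\sigma\in(0,\frac12)$ and put $c=\sigma\tau/2$. Fix $\epsilon'\in(0,\epsilon)$ with $\epsilon'\le c\min_E\varphi$ for each barrier. For $0\le t\le\sigma$ let
$$\lambda^t=\nu[\sigma1_S-t1_E].$$
By (4.2), $v_{\lambda^0}=0$. Hence we can fix $t>0$ with $\|v_{\lambda^t}\|_\infty<\epsilon'$.

We have $v_{\lambda^t}<0$ a.e. on $E$. Indeed, at almost every point of $E\cap\{v_{\lambda^t}=0\}$, (2.4) and (4.2) would give $-tV_\nu/2\in\beta_0(0)=[0,\infty)$, which is false. Choose a compact set $E'\subset E\cap\{v_{\lambda^t}<0\}$ with $m(E')\ge\frac12m(E)$.

Let $\lambda_k$ be obtained by chattering $\lambda^t$ on $E'$, and put $v_k=v_{\lambda_k}$. For large $k$,
$$\|v_k\|_\infty<\epsilon',\qquad v_k<0\ \text{ on }E'.$$

*Step 3: localization.* Let $\varphi$ be a barrier and $W=\{v_k+c\varphi<0\}$. The set $W$ does not meet $E$, and $v_k<0$ on it. Therefore, a.e. on $W$,
$$Av_k=f_{\lambda_k}(x,y+v_k)-f_\nu(x,y)\ge f_{\lambda_k}(x,y)-f_\nu(x,y)\ge c\,1_S\ge-cA\varphi.$$
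Testing with $(v_k+c\varphi)^-\in H_0^1(\Omega)$ shows that $W$ is empty. Thus $-c\varphi\le v_k\le0$ for each barrier, and $v_k=0$ outside $O$.

*Step 4: the new control.* Define $\nu'_k=\lambda_k$ on $\{v_k<0\}$ and $\nu'_k=\nu$ on $\{v_k=0\}$. By (4.3) on the first set and (2.4) on the second, $y+v_k$ is the state of $\nu'_k$. All the assertions now hold, except possibly the one on the cost.

On $E'$ the controls $\nu'_k$ converge to $\lambda^t$, which is within $\sigma$ of $\nu$ in total variation. Outside $E'$ they are themselves within $\sigma$ of $\nu$. By (2.2) and (2.3),
$$\limsup_{k\to\infty}|J(\nu'_k)-J(\nu)|\le C(\sigma+\epsilon'),$$
where $C$ depends only on the data. It suffices to choose $\sigma$ small, then $\epsilon'$ small, and finally $k$ large. □

**5. Proof of the stability theorems.** In both theorems, the statement about stability follows from the approximation property and Proposition 3.2. We obtain the approximation from Lemma 4.1.

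*Proof of Theorem 3.3.* Let $\mathcal C$ be the closed set of relaxed controls whose states lie below the given one. It suffices to find, for any $\nu\in\mathcal R$ and $\epsilon>0$, a control $\nu'$ equal to $\nu$ outside $\omega(\nu)$ that satisfies (4.1) and $y_{\nu'}\le y_\nu$.

Write $y=y_\nu$. By Lemma 4.2 we may assume that $\omega:=\omega(\nu)=\{V_\nu>0\}$. For $0<t\le\frac12$ let $\lambda=\nu[-t1_\omega]$ and $z=y_\lambda$. By (4.2) and Lemma 2.1, $z\le y$. Fix $t$ so small that
$$\|z-y\|_\infty<\epsilon,\qquad J(\lambda)<J(\nu)+\epsilon.$$

Put $\gamma=\sup\operatorname{dom}\beta\in[0,+\infty]$. Every state is at most $\gamma$ on $\overline\Omega$. At almost every point of $\{z=y<\gamma\}$ we have $Az=Ay$ by (2.4), and $\beta(y)$ is a single point by (B). The two state systems then give $f_\lambda(x,y)=f_\nu(x,y)$, that is, $V_\nu(x)=0$. Hence almost every point of $\omega$ lies in $\{z<y\}\cup\{y=\gamma\}$.

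Choose compact sets $E_1\subset\omega\cap\{z<y\}$ and $E_2\subset\omega\cap\{y=\gamma\}$ whose union $E$ has measure at least $\frac12m(\omega)$. Let $\lambda_k$ be obtained by chattering $\lambda$ on $E$, and let $y_k$ be its state.

Since $y_k\to z$ uniformly, $y_k<y$ on $E_1$ for large $k$. On $E_2$ we have $y_k\le\gamma=y$. So $\{y_k>y\}$ does not meet $E$. Outside $E$, however,
$$f_{\lambda_k}(x,y)=f_\lambda(x,y)\le f_\nu(x,y).$$
Lemma 2.1 yields $y_k\le y$ everywhere. Thus $\nu'=\lambda_k$ has the required properties for large $k$. □

*Proof of Theorem 3.4.* Let $\mathcal C$ be the set of feasible relaxed controls in case (a), and the set of regular feasible ones in case (b). Its closure consists of feasible controls. Take $\nu\in\mathcal C$ and put $y=y_\nu$. We may again assume that $\omega:=\omega(\nu)=\{V_\nu>0\}$, and also that $m(\omega)>0$.

Every sufficiently small ball $O$ around a point $x_0\in\Omega$ has the following property: for some $\varsigma\in\{-1,1\}$ and $\epsilon_0>0$,
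$$g(x,y(x)-\varsigma t)\le\delta\qquad\forall x\in O,\ \ 0\le t\le\epsilon_0. \tag{5.1}$$
If $g(x_0,y(x_0))<\delta$, this follows from continuity. Otherwise take $\varsigma=\operatorname{sign}g_y(x_0,y(x_0))$.

By Vitali's covering theorem, there are finitely many disjoint balls $O_i$ satisfying (5.1), with $\overline O_i\subset\Omega$, that together cover at least half of $\omega$ in measure. We discard those that meet $\omega$ in a null set. In case (b) we also require $\overline O_i\subset U$, where $U$ is the open set in the definition of regularity.

Choose compact sets $E_i\subset\omega\cap O_i$ with $m(E_i)\ge\frac12m(\omega\cap O_i)$. In case (a), choose them so that $\omega\cap O_i$ has positive measure on each side of $E_i$. For small $\tau$, the hypotheses of Lemma 4.3 hold in every ball.

Apply that lemma to the balls one after another, with the signs from (5.1) and small tolerances. Each application leaves the control and the state unchanged in the other balls. The resulting control $\nu'$ is feasible by (5.1). It is ordinary on the sets $E_i'$, whose total measure is at least $\frac18m(\omega)$. Hence (4.1) holds.

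It remains to check that $\nu'$ is regular in case (b). There $|f_y|$ is bounded by a constant $C$ on the range of the states. Since $\nu'_x\ge\frac12\nu_x$ on $O_i\setminus E_i'$,
$$V_{\nu'}\ge\tfrac14\big(V_\nu-2C\|y_{\nu'}-y\|_\infty\big)\quad\text{ a.e. on }O_i\setminus E_i'.$$
For small tolerances the right-hand side is bounded below by a positive constant. Outside the balls $V_{\nu'}=V_\nu$, and $V_{\nu'}=0$ on each $E_i'$. Thus $\nu'$ is regular, with open set $U\setminus\bigcup_iE_i'$. □

**6. Construction of the unstable problems.** Here $n\ge2$. We use Walsh's theorem [3, Section 2.6]: a function harmonic near a compact set with connected complement is a uniform limit of harmonic polynomials on that set.

Call a compact set $F$ *thin* if $F\subset C^n$ for some compact nowhere dense set $C\subset\mathbb R$. Finite unions of thin sets are thin. Every bounded measurable set contains thin subsets of nearly full measure, as one sees by taking for $C$ a Cantor set of large measure.

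A thin set is covered by a finite grid of disjoint closed boxes of arbitrarily small diameter. Since $n\ge2$, the union of these boxes has connected complement. Applying Walsh's theorem to functions that are constant near each box, we see that harmonic polynomials are dense in $C(F)$, and hence in $L^1(F)$.

PROPOSITION 6.1. *Let $0\le\theta\in C_c^\infty(\mathbb R^n)$ and $D=\{\theta>0\}$. Given a measurable $u_0:D\to[-1,1]$ and $\epsilon>0$, there is a measurable $\bar u:D\to[-1,1]$ with $m(\{\bar u\ne u_0\})<\epsilon$ and the following property. If $|u|\le1$ and*
$$\int_D(u-\bar u)\,p\,\theta\,dx=0\quad\text{for every harmonic polynomial }p, \tag{6.1}$$
*then $u=\bar u$ a.e. in $D$.*

*Proof.* We construct thin sets $F_1\subset F_2\subset\dots\subset D$ and define $\bar u$ on them inductively. Choose $F_1$ with $m(D\setminus F_1)<\epsilon$, and put $\bar u=u_0$ on $F_1$.

Suppose that $\bar u$ is defined on $F_k$, with $|\bar u|=1$ on $F_k\setminus F_1$. Choose a harmonic polynomial $p_k$ with
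$$\int_{F_1}|p_k|\,\theta\,dx+\int_{F_k\setminus F_1}|p_k-\bar u|\,\theta\,dx<\frac1k.$$
Then choose a thin set $F_{k+1}\supset F_k$ in $D$ so large that
$$m(D\setminus F_{k+1})<\frac1k,\qquad\int_{D\setminus F_{k+1}}|p_k|\,\theta\,dx<\frac1k.$$
On $F_{k+1}\setminus F_k$ put $\bar u=1$ where $p_k\ge0$, and $\bar u=-1$ elsewhere. This defines $\bar u$ a.e. in $D$.

Let $u$ satisfy (6.1) and $|u|\le1$, and put $h=\bar u-u$. Then $|h|\le2$. We have $h\bar u=|h|$ outside $F_1$, and $hp_k\ge0$ on $F_{k+1}\setminus F_k$. Therefore
$$0=\int_Dh\,p_k\,\theta\,dx\ge\int_{F_k\setminus F_1}|h|\,\theta\,dx-\frac4k.$$
Letting $k\to\infty$ gives $h=0$ a.e. outside $F_1$. Now (6.1) and the density of harmonic polynomials in $C(F_1)$ give $h=0$ a.e. on $F_1$. □

The state bounds are built as follows. Let $\bar y\in H_0^1(\Omega)$ solve $-\Delta\bar y=\theta\bar u$. Let $Z_1,Z_2$ be disjoint compact subsets of $\Omega\setminus\operatorname{supp}\theta$. Take $\chi_1,\chi_2\in C_c^\infty(\Omega\setminus\operatorname{supp}\theta)$ with disjoint supports, $0\le\chi_i\le1$ and $\chi_i=1$ on $Z_i$. For $r>\|\bar y\|_\infty$ put
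$$y_d=\chi_1(\bar y-r)+\chi_2(\bar y+r). \tag{6.2}$$
Since $\bar y$ is harmonic off $\operatorname{supp}\theta$, we have $y_d\in C_c^\infty(\Omega)$. For every function $y$,
$$y-y_d=\chi_1(y-\bar y+r)+\chi_2(y-\bar y-r)+(1-\chi_1-\chi_2)\,y. \tag{6.3}$$
Hence $|\bar y-y_d|\le r$. Moreover,
$$|y-y_d|\le r\quad\Longrightarrow\quad y\le\bar y\ \text{ on }Z_1,\qquad y\ge\bar y\ \text{ on }Z_2. \tag{6.4}$$

*Proof of Theorem 3.5.* Take $\bar u$ from Proposition 6.1. Use (6.2) with $Z_1=\partial B$ and $Z_2=\{x_0\}$, where $x_0\in\Omega\setminus\overline B$. The control $\bar u$ satisfies the constraint.

Let $u$ be any control that satisfies it, and put $v=y_u-\bar y$. Then $v$ is harmonic in the connected set $\Omega\setminus\overline B$ and vanishes on $\Gamma$. By (6.4), $v\le0$ on $\partial B$ and $v(x_0)\ge0$. The strong maximum principle gives $v=0$ outside $B$.

Thus $v$ has compact support in $\Omega$, and $-\Delta v=\theta(u-\bar u)$. This implies (6.1), so $u=\bar u$ a.e. in $D$. □

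*Proof of Theorem 3.6.* The nonlinearity will vanish near $\bar y$, so that the preceding rigidity persists locally. Far from $\bar y$ it will absorb strongly, which makes a strictly feasible state possible.

*Step 1: geometry.* Let $B_1,B_2$ be the balls of radius $1/4$ centered at $-2e_1$ and $2e_1$. Put
$$G=\Omega\setminus(\overline B_1\cup\overline B_2),\qquad Z_1=\partial B_1\cup\{e_1\},\qquad Z_2=\partial B_2\cup\{-e_1\}.$$
Choose smoothly bounded connected open sets $T_1\supset\overline B_1\cup\{e_1\}$ and $T_2\supset\overline B_2\cup\{-e_1\}$, with disjoint closures contained in $\Omega$. One can take neighborhoods of two half circles in the $(e_1,e_2)$-plane: the upper one from $-2e_1$ to $e_1$, and the lower one from $2e_1$ to $-e_1$.

Take $0\le\theta\in C_c^\infty(B_1\cup B_2)$, not identically zero in either ball. Apply Proposition 6.1 with $u_0=0$ and small $\epsilon$, so that $\bar u=0$ on a subset of positive measure of each set $D\cap B_i$. Extend $\bar u$ by $1$ outside $D$, and let $\bar y$ be as above.

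Let $u_1=-1$ on $B_1$ and $u_1=1$ elsewhere, and put $h=\theta(u_1-\bar u)$. Let $\varphi_i\in H_0^1(T_i)$ solve $-\Delta\varphi_i=h$ in $T_i$. By the strong maximum principle, $\varphi_1<0$ in $T_1$ and $\varphi_2>0$ in $T_2$. Fix $\tau>0$ with $|\varphi_i|\ge2\tau$ on $Z_i$.

*Step 2: the equation and the cost.* Choose the following functions:

- $0\le\kappa\in C_c^\infty(G)$, vanishing on $T_1\cup T_2$ and positive on an outer collar of each $T_i$;
- $0\le\rho\in C_c^\infty(G)$, equal to $1$ near $\operatorname{supp}\kappa$;
- $y_Q\in C_c^\infty(\Omega)$, equal to $\bar y$ on $\operatorname{supp}\rho$;
- a smooth nondecreasing function $\zeta$ that vanishes exactly on $[-\tau,\tau]$.

For $N>0$ define
$$b(x,y)=N\kappa(x)\,\zeta(y-y_Q(x)).$$
For every $N$, the relaxed control with mean $\bar u$ has the state $\bar y$ and the cost $0$.

*Step 3: a Slater point.* The function $w_N=y_{u_1}-\bar y$ solves
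$$-\Delta w_N+N\kappa\,\zeta(w_N)=h.$$
Testing with $w_N$ bounds both $\|w_N\|_{H_0^1(\Omega)}$ and $N\int\kappa\,\zeta(w_N)w_N\,dx$. Along a sequence $N\to\infty$, therefore, $w_N\to w$ weakly in $H_0^1(\Omega)$, in $L^2(\Omega)$ and a.e.

By Fatou's lemma, $|w|\le\tau$ a.e. on $\{\kappa>0\}$. Hence the trace of $w$ on $\partial T_i$ is bounded by $\tau$. Since $-\Delta w=h$ in $T_i$, the maximum principle gives
$$w\le\varphi_1+\tau\ \text{ in }T_1,\qquad w\ge\varphi_2-\tau\ \text{ in }T_2.$$
The differences $w_N-w$ are harmonic in $T_i$, so they tend to zero locally uniformly there. We can thus fix $N$ with $w_N<0$ on $Z_1$ and $w_N>0$ on $Z_2$.

In (6.2) choose $\chi_1$ supported in $\{w_N<0\}$, $\chi_2$ supported in $\{w_N>0\}$, and $r>\|\bar y\|_\infty+\|y_{u_1}\|_\infty$. Put $\delta=r^2$. By (6.3), $|y_{u_1}-y_d|<r$ on $\overline\Omega$, so $u_1$ is a Slater point.

The state $\bar y$ is feasible and has cost $0$. Proposition 3.2, together with $J\ge0$, gives $\inf(P_{\delta'})=0$ for all $\delta'>\delta$.

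*Step 4: the gap.* Let $u$ be feasible for $(P_\delta)$, and put $v=y_u-\bar y$. Suppose that $|v|\le\tau$ on $\operatorname{supp}\kappa$. Then $-\Delta v=\theta(u-\bar u)$.

Let $x^*$ be the reflection of $x$ in the hyperplane $x\cdot e_1=0$. The function $\tilde v(x)=v(x)-v(x^*)$ is harmonic in the connected set $G\cap\{x\cdot e_1<0\}$. It vanishes on the boundary of that set, except possibly on $\partial B_1$. By (6.4),
$$\tilde v\le0\ \text{ on }\partial B_1,\qquad\tilde v(-e_1)\ge0.$$
The strong maximum principle gives $\tilde v=0$.

On $\partial B_1$ we have $v(x)\le0\le v(x^*)$, so $v$ vanishes on both spheres, and hence in $G$. Then (6.1) holds and $u=\bar u$ a.e. in $D$. This is impossible, because $|u|=1$.

Consequently every feasible $u$ satisfies $|y_u-y_Q|>\tau$ at some point of $\operatorname{supp}\kappa$. The states are equicontinuous by (2.3), and $\rho=1$ near that set. So $J(u)$ is bounded below by a positive constant. □

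REMARK 6.2. *In this example all the penalized problems of [7, Section 5] have the value $0$. Penalization therefore converges to the wrong value, in spite of the Slater point.*

REMARK 6.3. *Both constructions use a control that acts on part of $\Omega$. We do not know whether a gap can occur for the equation $-\Delta y=u$ in all of $\Omega$, with $u\in\{-1,1\}$ and $C^\infty$ bounds $\psi_1\le y\le\psi_2$, $\psi_1<\psi_2$. By Theorem 3.4, no relaxed solution of such an example could be regular.*

**7. Instability in the control of variational inequalities.** We first show that condition (B) describes exactly the graphs for which upper constraints never produce a gap. Fix a ball $B$ with $\overline B\subset\Omega$, and a function $\chi\in C_c^\infty(\Omega)$ with $0\le\chi\le1$ and $\chi=1$ on $B$.

THEOREM 7.1. *Let $\Omega$, $A$ and $\beta$ be as in Section 2, and suppose that (B) fails. There are a two-point set $K$, bounded functions $f,L$ independent of $y$, and $\psi\in C_c^\infty(\Omega)$ such that, for $g=y-\psi(x)$, problem $(P_0)$ has a solution but is not weakly stable on the right.*

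*Proof.* Let $t<\sup\operatorname{dom}\beta$ be a point at which $\beta(t)$ has more than one element. Then $b^+=\max\beta(t)$ is finite. Choose $b_0\in\beta(t)$ with $b_0<b^+$, and put
$$K=\{b_0,b^++1\},\qquad\psi=t\chi,\qquad L=-1_Bu.$$
Let $f=u$ in $B$ and $f=A\psi+\beta^0(\psi)$ outside $B$, where $\beta^0$ is the minimal section of $\beta$. This section is bounded between $0$ and $t$, since both points belong to $\operatorname{dom}\beta$.

The control $u\equiv b_0$ has the state $\psi$. By Lemma 2.1, every state is at least $\psi$, so a feasible control has the state $\psi$. It therefore takes values in $\beta(t)\cap K=\{b_0\}$ a.e. in $B$. Hence $\inf(P_0)=-b_0\,m(B)$.

The relaxed control with mean $b^+$ also has the state $\psi$, and its cost $-b^+m(B)$ is smaller. Proposition 3.2 concludes the proof. □

Finally, for variational inequalities the countable exceptional set of [7, Proposition 3.2] is arbitrary, even when Slater points exist.

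THEOREM 7.2. *Let $\phi:[1,2]\to\mathbb R$ be nonincreasing and left continuous. There are a bounded maximal monotone graph $\beta$, a number $M>0$, and a smooth function $L$, affine in $(y,u)$, such that the problem*
$$\min\int_\Omega L(x,y,u)\,dx,\qquad-\Delta y+\beta(y)\ni u,\quad y|_\Gamma=0,\quad u(x)\in\{-M,M\},\quad y\le\delta$$
*has a Slater point and the value $\phi(\delta)$ for every $\delta\in[1,2]$. In particular, the set of levels in $[1,2)$ at which weak stability on the right fails can be any countable subset of $[1,2)$.*

*Proof.* Let $b=\phi(1)-\phi$ on $[1,2]$, and extend $b$ by constants to $\mathbb R$. Define $\beta(t)=[b(t),b(t+)]$, and choose $M>b(2)+2\|\Delta\chi\|_\infty$. Take $0\le\rho\in C_c^\infty(B)$ with integral $1$, and put
$$L=\frac{\phi(1)}{m(\Omega)}-\rho u-y\,\Delta\rho.$$
The state system gives $J=\phi(1)-\int_\Omega\rho\,\xi\,dx$, where $\xi=u+\Delta y\in\beta(y)$.

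Let $u$ be feasible at the level $\delta$. By (2.4), $\xi=u=\pm M$ a.e. on $\{y=\delta\}$. Since $0\le\xi<M$, this set is null. Thus $y<\delta$ a.e., so $\xi\le b(\delta)$ and $J(u)\ge\phi(\delta)$.

Conversely, let $0<t<\delta$. The relaxed control with mean $-t\Delta\chi+b(t\chi)\in[-M,M]$ has the state $t\chi$ and the cost $\phi(1)-b(t)$. Ordinary controls close to it are Slater points with nearly the same cost. Letting $t\nearrow\delta$ gives $\inf(P_\delta)\le\phi(\delta)$.

For the last assertion, given levels $\delta_j\in[1,2)$, take $\phi(\delta)=-\sum_{\delta_j<\delta}2^{-j}$. □

## REFERENCES

[1] M. AMAR AND A. CELLINA, *On passing to the limit for non-convex variational problems*, Asymptotic Anal., 9 (1994), pp. 135–148.

[2] N. ARADA AND J.-P. RAYMOND, *State-constrained relaxed problems for semilinear elliptic equations*, J. Math. Anal. Appl., 223 (1998), pp. 248–271.

[3] D. H. ARMITAGE AND S. J. GARDINER, *Classical Potential Theory*, Springer, London, 2001.

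[4] J.-P. AUBIN AND H. FRANKOWSKA, *Set-Valued Analysis*, Birkhäuser, Boston, 1990.

[5] N. AUGIER, M. KORDA AND R. RIOS-ZERTUCHE, *Young measure relaxation gaps for controllable systems with smooth state constraints*, arXiv:2503.13776, 2025.

[6] ———, *Sufficient conditions for the absence of relaxation gaps in state-constrained optimal control*, arXiv:2503.13780, 2025.

[7] J. F. BONNANS AND E. CASAS, *An extension of Pontryagin's principle for state-constrained optimal control of semilinear elliptic equations and variational inequalities*, SIAM J. Control Optim., 33 (1995), pp. 274–298.

[8] V. BOŽIN, N. LAKIC, V. MARKOVIĆ AND M. MATELJEVIĆ, *Unique extremality*, J. Anal. Math., 75 (1998), pp. 299–338.

[9] E. CASAS, *The relaxation theory applied to optimal control problems of semilinear elliptic equations*, in System Modelling and Optimization, J. Doležal and J. Fidler, eds., Chapman & Hall, London, 1996, pp. 187–194.

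[10] E. CASAS AND J. YONG, *Maximum principle for state-constrained optimal control problems governed by quasilinear elliptic equations*, Differential Integral Equations, 8 (1995), pp. 1–18.

[11] R. CERF AND C. MARICONDA, *On bang-bang constrained solutions of a control system*, SIAM J. Control Optim., 33 (1995), pp. 554–567.

[12] H. FRANKOWSKA AND F. RAMPAZZO, *Filippov's and Filippov–Ważewski's theorems on closed domains*, J. Differential Equations, 161 (2000), pp. 449–478.

[13] D. GILBARG AND N. S. TRUDINGER, *Elliptic Partial Differential Equations of Second Order*, 2nd ed., Springer, Berlin, 1983.

[14] B. GUSTAFSSON AND M. SAKAI, *Properties of some balayage operators, with applications to quadrature domains and moving boundary problems*, Nonlinear Anal., 22 (1994), pp. 1221–1245.

[15] F. M. HANTE AND S. SAGER, *Relaxation methods for mixed-integer optimal control of partial differential equations*, Comput. Optim. Appl., 55 (2013), pp. 197–225.

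[16] M. PALLADINO AND R. B. VINTER, *Minimizers that are not also relaxed minimizers*, SIAM J. Control Optim., 52 (2014), pp. 2164–2179.

[17] J. WARGA, *Optimal Control of Differential and Functional Equations*, Academic Press, New York, 1972.

[18] J. YONG, *Pontryagin maximum principle for semilinear second order elliptic partial differential equations and variational inequalities with state constraints*, Differential Integral Equations, 5 (1992), pp. 1307–1334.
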